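# Countable Additivity from Convergence: Converses to the Theorems of Blackwell and Dubins, Doob, and Lévy

Claude

*Autonomous unpublished manuscript*

This article asks whether the convergence theorems behind Bayesian orgulity imply the axiom of σ-additivity from which they are derived. We consider finitely additive probabilities on the Borel sets of binary sequences that give positive probability to every finite history. Almost sure merging with every absolutely continuous opinion is shown to be equivalent to σ-additivity. Confidence that one's credences will, from some date on, stay close to the truth forces σ-additivity exactly when one's finite-horizon forecasts give no weight to an explicit set of paths, the limits of grue-like laws. The weight of that set is the largest violation of σ-additivity that such confidence permits. We also classify the views that have this confidence, among those that are inductive about every path of positive forecast weight.

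**1. Introduction.** A Bayesian with σ-additive beliefs is committed to three claims. His opinions will settle down (Doob 1953). They will settle on the truth (Lévy 1937). And anyone whose prior is absolutely continuous with respect to his must expect to end up agreeing with him (Blackwell and Dubins 1962). Belot (2013) calls confidence of this kind *orgulity*. Juhl and Kelly (1994) and Kelly (1996) trace it to σ-additivity, which they therefore regard as a substantive thesis about inquiry. We ask whether the implication can be reversed.

Pomatto and Sandroni (2018) obtained a converse for countably many deterministic laws. They showed that an agent comes to believe each law, when the data follow it, if and only if his beliefs are σ-additive on the countable algebra generated by the individual laws and the finite histories. Beyond that algebra, the known results point the other way. There are merely finitely additive beliefs that merge in probability with every absolutely continuous opinion (Pomatto, Al-Najjar, and Sandroni 2014). There are others that converge to the truth about every Borel hypothesis, even almost uniformly (Khan, Pedersen, and Stinchcombe 2026). It may thus appear that orgulity is much weaker than σ-additivity.

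We determine how much weaker it is. An agent, Bob, observes an infinite binary sequence. His beliefs are finitely additive, are defined on the Borel sets, and rule out no finite history.

The Merging Theorem shows that the conclusion of Blackwell and Dubins, in its original almost sure form, is equivalent to σ-additivity. If Bob violates the axiom, there is a second agent whose probabilities exceed his by a factor as close to one as we like, and both agents give a nonvanishing probability to disagreeing almost completely, infinitely often.

The Convergence Theorem concerns the conclusions of Doob and Lévy. We read them as saying that Bob can name a date after which, with high probability, his credence will remain nearly constant, or nearly correct. Whether this forces σ-additivity depends only on his finite-horizon forecasts. Call a path a *grue limit* if there are arbitrarily late dates at which a first departure from it would make the forecast of the entire future arbitrarily close to certain. The largest violation of σ-additivity compatible with either conclusion equals the weight that the forecasts give to grue limits. This weight is zero for all nonatomic forecasts. It is also zero for forecasts that mix a fair coin with all computable sequences, weighted by simplicity. In these cases each of the three classical conclusions is equivalent to σ-additivity on all Borel sets. For other forecasts the weight is one.

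The Representation Theorem lists all the views that satisfy Lévy's conclusion and are inductive about every path of positive forecast weight. Such views can violate σ-additivity only within the countable set of these paths.

The closest earlier work, besides the papers just mentioned, is Nielsen (2021), who began the systematic study of convergence to the truth under finite additivity and proposed a characterization of almost uniform convergence. Khan et al. (2026) refuted that characterization and raised the question of repairing it. They also obtained almost uniform convergence from an ultrafilter placed on a sequence of atoms, each of which nearly exhausts a branch leaving a fixed path. That example is the prototype of a grue limit. Our results show that no example can do without grue limits, and they give a corrected characterization for inductive views. A further separation between modes of convergence appears in arXiv:2612.23889. Purves and Sudderth (1976) and Elga (2016) give, respectively, positive and negative results on finitely additive convergence. Earlier characterizations of σ-additivity use monotone continuity (Villegas 1964) or conglomerability (Schervish, Seidenfeld, and Kadane 1984).

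**2. Basic Concepts and Results**

*2.1. Views, Forecasts, and Laws.* Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology. An *event* is a Borel set. The set of paths that agree with $\omega$ in the first $t$ periods is written $\omega^t$ and called a *history*. The length of a history $h$ is $|h|$, and $\mathcal F$ is the algebra of finite unions of histories.

A *view* is a finitely additive probability $P$ on the events that satisfies the following condition.

> **Assumption 1.** $P(h)>0$ for every history $h$.

So Bayes's rule always applies. Nielsen (2021) makes the same assumption, and it follows from those of Pomatto and Sandroni (2018).

The restriction of $P$ to $\mathcal F$ has a unique σ-additive extension $\mu$ to the events. We call $\mu$ the *forecast* of $P$, since it records Bob's predictions over finite horizons and nothing else. The *gap* of $P$ is

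$$\kappa(P)=\sup_E\,\big(\mu(E)-P(E)\big).$$

It lies between 0 and 1, and it is 0 if and only if $P=\mu$, that is, if and only if $P$ is σ-additive.

A *law* is a path $a$ with $\mu(\{a\})=\lim_t P(a^t)>0$. The set $A$ of laws is countable and may be empty. In Pomatto and Sandroni (2018) the set of laws is a primitive. Here it is read off the forecast.

*2.2. Forms of Orgulity.* A view $Q$ is *absolutely continuous* with respect to $P$ if $P(E_n)\to0$ implies $Q(E_n)\to0$. The disagreement between the two views after $t$ observations is

$$\Delta_t(\omega)=\sup_E\,|P(E|\omega^t)-Q(E|\omega^t)|.$$

> **Definition 1.** A view $P$ is *orgulous in the sense of Blackwell and Dubins* if $Q(\{\omega:\Delta_t(\omega)\to0\})=1$ for every view $Q$ that is absolutely continuous with respect to $P$.

The remaining definitions involve Bob alone.

> **Definition 2.** A view $P$ is *orgulous in the sense of Lévy* if, for every event $E$ and every $\varepsilon>0$,
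> $$P\big(\{\omega:|P(E|\omega^t)-1_E(\omega)|>\varepsilon\text{ for some }t\ge T\}\big)\to0\quad\text{as }T\to\infty.$$

Bob can name a date by which he expects to be nearly right and to stay so. This is the property that Nielsen's argument derives from his two criteria (see Khan et al. 2026, sec. 4). The property he set out to characterize is stronger.

> **Definition 3.** A view $P$ is *uniformly orgulous* if, for every event $E$ and every $\varepsilon>0$, there is an event of probability at least $1-\varepsilon$ on which $P(E|\omega^t)\to1_E(\omega)$ uniformly.

Our weakest notion does not mention the truth. It concerns only closed events, that is, universal hypotheses, which are refuted in finite time when false.

> **Definition 4.** A view $P$ is *orgulous in the sense of Doob* if, for every closed event $E$ and every $\varepsilon>0$,
> $$P\big(\{\omega:|P(E|\omega^t)-P(E|\omega^s)|>\varepsilon\text{ for some }s,t\ge T\}\big)\to0\quad\text{as }T\to\infty.$$

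Definition 3 implies definition 2, which implies definition 4. The classical theorems, together with Egorov's theorem, give the following.

> **Proposition 1.** A σ-additive view is orgulous in all four senses.

**3. Consensus and σ-Additivity.** The first converse needs no condition on the forecast.

> **The Merging Theorem.** A view is orgulous in the sense of Blackwell and Dubins if and only if it is σ-additive. Moreover, for every view $P$ and every $\varepsilon\in(0,1)$ there is a view $Q\le(1+\varepsilon)P$ such that both $P$ and $Q$ give probability at least $\kappa(P)-\varepsilon$ to the event
> $$\{\omega:\limsup_t\Delta_t(\omega)\ge1-\varepsilon\}.$$

The inequality $Q\le(1+\varepsilon)P$ implies that the two priors differ by at most $\varepsilon$ on every event. Yet the probability of recurrent and nearly total disagreement does not shrink with $\varepsilon$. When merging is required only in probability, a strictly larger class of beliefs qualifies (Pomatto et al. 2014). The theorem shows that what separates the two formulations is σ-additivity itself.

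The idea of the proof is as follows. If $P$ is not σ-additive, there is a universal hypothesis whose probability of being refuted after date $T$ does not vanish as $T$ grows. The individual histories that refute it after $T$ nevertheless have probabilities with a very small sum. So Bob's conditional beliefs after all these histories can be rewritten at almost no cost to his prior. We rewrite them in many mutually incompatible ways. Along any one path, Bob can remain in even partial agreement with only a few of the resulting views. Finite additivity then selects a view with which he is unlikely to do so.

**4. Convergence and Grue-Like Laws.** The *turn* from $\omega$ at date $t\ge1$ is the history $\tau_t(\omega)$ of length $t$ that agrees with $\omega$ before period $t$ and differs from it in period $t$. For a set of laws $S\subseteq A$, let

$$c_t(\omega,S)=\sup_{a\in S}\mu(\{a\}|\tau_t(\omega)),\qquad G(S)=\{\omega:\limsup_t c_t(\omega,S)=1\},$$

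where an empty supremum is 0.

> **Definition 5.** A path is a *grue limit* if it belongs to $G=G(A)$.

A law in $\tau_t(\omega)$ has the form made famous by Goodman (1955): it imitates $\omega$ until a certain date and then behaves differently. At a grue limit there are arbitrarily late turns after which the forecast puts almost all its weight on one such law. The set $G$ depends only on $\mu$.

> **The Convergence Theorem.** Fix a forecast $\mu$.
>
> (i) If a view $P$ with forecast $\mu$ is orgulous in the sense of Doob, then $P(E)\ge\mu(E\setminus G)$ for every event $E$. In particular, $\kappa(P)\le\mu(G)$.
>
> (ii) For every event $B\subseteq G$ there is a uniformly orgulous view $P$ with forecast $\mu$ such that $P(E)\ge\mu(E\setminus B)$ for every event $E$, while $B$ is a countable union of events of $P$-probability zero. In particular, $\kappa(P)=\mu(B)$.

The bound thus follows from the weakest of definitions 2–4 and is attained under the strongest.

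> **Corollary 1.** If $\mu(G)=0$, then among views with forecast $\mu$ each of the four forms of orgulity is equivalent to σ-additivity. If $\mu(G)>0$, only orgulity in the sense of Blackwell and Dubins is.

To understand part (i), return to the hypothesis that Bob thinks may be refuted later than any given date. Ask him a question about what happens after the refutation. If the future is still uncertain at that point, his credence will move when the question is answered, and he cannot name a date by which it will have settled. He escapes only if the refutation nearly reveals the entire future, as it does when it singles out a grue-like law.

Part (ii) transfers the weight of each path in $B$ to its increasingly late grue-like variants. There are two difficulties. The set $B$ may be uncountable, and the variants may themselves lie in $B$, so that their weight must be passed on as well. The proof handles both by a fixed point argument.

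The condition $\mu(G)=0$ holds for many familiar forecasts.

> **Remark 1.** We have $\mu(G)=0$ in each of the following cases.
>
> (a) There are finitely many laws, or none.
>
> (b) The forecast is a mixture, with positive weights, of the fair coin and a probability on the computable paths that gives $a$ a weight proportional to $2^{-L(a)}$. Here $L(a)$ is the length of a shortest program for $a$ on a universal prefix-free machine.

Case (a) covers all nonatomic forecasts. It also covers all exchangeable forecasts, whose only possible laws are the two constant paths. For the opposite extreme, let $\mu_0$ make the outcomes independent, with probability $2^{-t}$ of a 1 in period $t$. After any history of length $t$, the continuation "0 forever" has weight at least $1-2^{-t}$. Hence $G=\Omega$, and some uniformly orgulous view has gap 1.

The date $T$ in definitions 2 and 4 is essential. Khan et al. (2026, sec. 8) show that convergence to the truth with probability one does not imply σ-additivity. In fact, it places no bound on the gap, whatever the forecast.

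> **Remark 2.** For every forecast $\mu$ there is a view $P$ with forecast $\mu$ and gap 1 such that $P(\{\omega:P(E|\omega^t)\to1_E(\omega)\})=1$ for every event $E$.

The view in remark 2 vanishes on meager sets, as do some of those in Pomatto et al. (2014, theorem 4). Read as statements of probability one, the theorem of Lévy and that of Blackwell and Dubins therefore have very different strength.

**5. The Representation of Orgulous Views.** We now combine orgulity with the notion of induction in Pomatto and Sandroni (2018).

> **Definition 6.** A view $P$ is *inductive* if $P(\{a\}|a^t)\to1$ for every law $a$. Equivalently, $P(\{a\})=\mu(\{a\})$ for every $a\in A$.

An *assignment* on an event $B$ is a map $\chi$ from sets of laws to events that satisfies $\chi(\varnothing)=\varnothing$ and $\chi(A)=B$ and preserves finite unions and intersections, all up to $\mu$-null sets. One may think of $\chi(S)$ as the set of paths in $B$ whose weight Bob transfers to the laws in $S$. For a sequence $\delta=(\delta_t)$ in $(0,1/2)$, let

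$$G_\delta(S)=\{\omega:c_t(\omega,S)\ge1-\delta_t\text{ for infinitely many }t\}.$$

> **The Representation Theorem.** Fix a forecast $\mu$. The inductive views with forecast $\mu$ that are orgulous in the sense of Lévy are exactly the functions
> $$P(E)=\mu(E\setminus B)+\mu\big(\chi(E\cap A)\big),\tag{1}$$
> where $B$ is an event disjoint from $A$ and $\chi$ is an assignment on $B$ with $\chi(S)\subseteq G(S)$ for every $S\subseteq A$. The uniformly orgulous ones are exactly those for which, in addition, a single sequence $\delta_t\to0$ satisfies $\chi(S)\subseteq G_\delta(S)$ for every $S\subseteq A$. Inclusions are up to $\mu$-null sets.

An inductive and orgulous Bob thus has one freedom. He may take weight that his forecast gives to lawless paths and attribute it to laws that imitate those paths for an indefinitely long time.

This freedom can be real. Mix $\mu_0$ equally with the process that tosses a fair coin in odd periods and produces 0 in even periods. A 1 in an even period refutes the second process, so all its paths are grue limits and $\mu(G\setminus A)=1/2$. Part (ii) of the Convergence Theorem, with $B=G\setminus A$, gives an inductive and uniformly orgulous view with gap $1/2$.

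By (1), $P$ is σ-additive on the events disjoint from $A$, and $P(A)=\mu(A)+\mu(B)$. This gives a second axiomatization that is valid for every forecast.

> **Corollary 2.** A view $P$ is σ-additive if and only if it is inductive, is orgulous in the sense of Lévy, and satisfies the single equation $P(A)=\sum_{a\in A}P(\{a\})$.

**6. Extensions.** The equivalence in the Merging Theorem also holds when outcomes are natural numbers and every finite history has positive probability. Code the outcome $n$ by $n$ zeros followed by a one. This turns Bob's belief into a view concentrated on the binary paths with infinitely many ones, and the view is σ-additive exactly when the belief is. In the proof below, take the lower limit that defines $W_i$ over the periods in which a one occurs. Nothing else changes.

Two questions are not settled here. The Convergence Theorem applies to all views, but the Representation Theorem classifies only the inductive ones. And remark 2 does not characterize the views that converge to the truth with probability one, a problem posed by Nielsen (2021).

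## Appendix

We use two standard facts about $\mu$. Every event can be approximated in measure by members of $\mathcal F$, and from inside by closed sets.

For a nonempty closed set $K$, let $\mathcal C(K)$ consist of the histories that are disjoint from $K$ but whose immediate predecessors meet $K$. They partition $K^c$, and each is a turn from a path in $K$. Let $V_T$ be the union of those of length greater than $T$.

**Lemma 1.** $K\cup V_T\in\mathcal F$, and $P(V_T)$ decreases to $\mu(K)-P(K)$.

*Proof.* The set $K\cup V_T$ is the union of the histories of length $T$ that meet $K$, and it decreases to $K$. So $P(K)+P(V_T)=\mu(K\cup V_T)$ decreases to $\mu(K)$. QED

### Proof of the Merging Theorem

If $P$ is σ-additive, so is every view absolutely continuous with respect to it, and the theorem of Blackwell and Dubins applies. The converse follows from the second assertion on taking $\varepsilon<\kappa(P)$. We prove that assertion, assuming $\kappa(P)>\varepsilon$, since otherwise $Q=P$ will do.

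*Step 1: incompatible components of $P$.* Every nonempty open set contains a closed nowhere dense set of positive $\mu$-measure. If it contains a law, take that singleton. Otherwise, take a history inside it and remove open neighborhoods, of small total measure, of the points of a countable dense subset.

Fix an integer $n\ge3/\varepsilon^2$ and enumerate the pairs $(i,h)$ with $1\le i\le n$ and $h$ a history. For each pair in turn, choose a closed nowhere dense subset of $h$ that has positive measure and is disjoint from the finitely many sets already chosen. Let $M_i$ be the union of the sets chosen for $i$. Then $M_1,\dots,M_n$ are disjoint, and $\mu(M_i\cap h)>0$ for all $i$ and $h$.

Choose $F_{i,k}\in\mathcal F$ with $\mu(F_{i,k}\triangle M_i)\to0$ as $k\to\infty$, and define

$$P_i(E)=\lim_kP(E\cap F_{i,k}).$$

The limit exists because $|P(E\cap F_{i,k})-P(E\cap F_{i,l})|\le\mu(F_{i,k}\triangle F_{i,l})$. The function $P_i$ is finitely additive, $0\le P_i\le P$, and $P_i(F)=\mu(F\cap M_i)$ for $F\in\mathcal F$.

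*Step 2: nearby views.* By approximation from inside, there is a closed set $K$ with $\mu(K)-P(K)>\kappa(P)-\varepsilon/3$. Choose $T$ so that the family $\mathcal C=\{C\in\mathcal C(K):|C|>T\}$ satisfies $\sum_{C\in\mathcal C}P(C)<\varepsilon/3$. Define

$$\tilde Q_i(E)=P(E)-\sum_{C\in\mathcal C}(P-P_i)(E\cap C).$$

The sum is finitely additive in $E$ and lies between 0 and $(P-P_i)(E)$. Hence $\tilde Q_i$ is finitely additive, $P_i\le\tilde Q_i\le P$, and $\tilde Q_i(E)\ge P(E)-\varepsilon/3$. So $Q_i=\tilde Q_i/\tilde Q_i(\Omega)$ is a view, and for every event $E$,

$$P(E)-\varepsilon/3\le Q_i(E)\le(1+\varepsilon)P(E).$$

Let $h$ be a history contained in a member of $\mathcal C$. Then $\tilde Q_i$ and $P_i$ agree on the events contained in $h$. Thus, as $k\to\infty$, we have $Q_i(F_{i,k}|h)\to1$, while $P(F_{i,k}|h)\to\mu(M_i|h)$. The disagreement between $P$ and $Q_i$ therefore satisfies

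$$\Delta_t(\omega)\ge1-\mu(M_i|\omega^t)\quad\text{for every }\omega\in V_T\text{ and all large }t.\tag{A1}$$

*Step 3: selecting one of them.* Let $W_i=\{\omega:\liminf_t\mu(M_i|\omega^t)>\varepsilon\}$. Since the $M_i$ are disjoint, each path belongs to at most $1/\varepsilon$ of the sets $W_i$. By finite additivity, $\sum_iP(W_i)\le1/\varepsilon$. So $P(W_i)\le\varepsilon/3$ for some $i$. Take $Q=Q_i$.

By (A1), $\limsup_t\Delta_t\ge1-\varepsilon$ on $V_T\setminus W_i$. By lemma 1, this event has $P$-probability at least $\kappa(P)-2\varepsilon/3$. Its $Q$-probability is then at least $\kappa(P)-\varepsilon$. QED

### Proof of the Convergence Theorem

For a history $h$, let

$$\eta(h)=1-\max_\omega\mu(\{\omega\}|h).$$

Assumption 1 gives $\eta(h)>0$. When $\eta(h)<1/2$, the maximum is attained at a unique law $a(h)\in h$. Note that $\omega\in G$ if and only if $\liminf_t\eta(\tau_t(\omega))=0$.

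**Lemma 2.** Let $\mathcal C$ be a family of disjoint histories. There is an open event $O$ such that, for every $C\in\mathcal C$,

$$O\cap C\in\mathcal F\quad\text{and}\quad\eta(C)/3\le P(O|C)\le1-\eta(C)/3.$$

If $P$ is orgulous in the sense of Doob, then for every $\gamma>0$,

$$P\Big(\bigcup\{C\in\mathcal C:|C|>T,\ \eta(C)>\gamma\}\Big)\to0\quad\text{as }T\to\infty.$$

*Proof.* By König's lemma, the largest probability, conditional on $C$, of a history of length $k$ decreases to $1-\eta(C)$. Choose $k\ge|C|$ so that it is at most $1-2\eta(C)/3$. Collect histories of length $k$ inside $C$ until their total conditional probability first reaches $\eta(C)/3$. Their union $F_C$ has conditional probability at most $1-\eta(C)/3$. Put $O=\bigcup_CF_C$.

Along every path in $C$, the credence in the closed event $O^c$ is at distance at least $\eta(C)/3$ from both 0 and 1 at date $|C|$. At a later date it equals 0 or 1. Definition 4 now gives the second claim. QED

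*Proof of part (i).* The complement of $G$ is the increasing union of the sets

$$N_m=\{\omega:\eta(\tau_t(\omega))>1/m\text{ for all }t>m\}.$$

Let $K$ be a nonempty closed subset of some $N_m$. Every $C\in\mathcal C(K)$ with $|C|>m$ has $\eta(C)>1/m$. So $P(V_T)\to0$ by lemma 2, and $P(K)=\mu(K)$ by lemma 1. Approximating $E\setminus G$ from inside by such sets gives $P(E)\ge\mu(E\setminus G)$. QED

For part (ii) we work in the algebra $\mathbb M$ of events modulo $\mu$-null sets, which is a complete Boolean algebra. We use set notation for its finite operations and $\le$ for its order. Since every law has positive measure, $X\cap A$ is a well-defined set of laws for each $X\in\mathbb M$. An assignment on $B$ is a Boolean homomorphism from the subsets of $A$ to the complete algebra of elements below $B$.

The next lemma is a form of the extension theorem of Sikorski and Monteiro (see Monteiro 1965). We include its short proof.

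**Lemma 3.** Let $\ell$ map a Boolean algebra into a complete Boolean algebra and preserve 0, 1, and finite meets. Then there is a homomorphism $H\ge\ell$.

*Proof.* The pointwise supremum of a chain of such maps is another such map, because meets distribute over arbitrary joins in a complete Boolean algebra. By Zorn's lemma there is a maximal one $H\ge\ell$. Fix $x$, put $b=\neg H(\neg x)$, and define

$$H'(y)=\big(\neg b\wedge H(y)\big)\vee\big(b\wedge H(y\vee\neg x)\big).$$

This map preserves 0, 1, and finite meets, and $H'\ge H$. So $H(x)=H'(x)\ge b$. Also $H(x)\wedge H(\neg x)=0$. Hence $H$ preserves complements. QED

Given an assignment $\chi$ on $B$, define a homomorphism $\Phi:\mathbb M\to\mathbb M$ by

$$\Phi(X)=(X\setminus B)\cup\chi(X\cap A).$$

Call $Y$ *stable* if $Y\le\Phi(Y)$.

**Lemma 4.** Let $\delta$ be a sequence in $(0,1/2)$, and let $\chi$ be an assignment on $B$ with $\chi(S)\le G_\delta(S)$ for all $S\subseteq A$. Let $H:\mathbb M\to\mathbb M$ be a homomorphism such that

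$$\Phi\circ H=H\quad\text{and}\quad H(Y)\ge Y\text{ for every stable }Y.\tag{A2}$$

Then $P(E)=\mu(H(E))$ defines a view with forecast $\mu$. For every event $E$ and every $\varepsilon>0$, there is an event $Z$ with $P(Z)\ge1-\varepsilon$ and

$$\limsup_t\,\sup_{\omega\in Z}|P(E|\omega^t)-1_E(\omega)|\le\limsup_t\delta_t.$$

*Proof.* Call a history $h$ of positive length *sharp* if $\eta(h)\le\delta_{|h|}$. Then $G_\delta(S)$ consists of the paths with infinitely many sharp turns $h$ such that $a(h)\in S$. Since $\chi(S)=B\setminus\chi(A\setminus S)$, for every event $Y$,

$$Y\cap G_\delta(A\setminus S)=\varnothing\quad\text{implies}\quad Y\cap B\le\chi(S).\tag{A3}$$

If $F\in\mathcal F$, all late turns from a path in $F$ lie in $F$. By (A3) with $S=F\cap A$, the set $F$ is stable. So is $F^c$, and therefore $H(F)=F$. It follows that $P$ is a view with forecast $\mu$ and that $P(E|h)=\mu(H(E)|h)$.

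Fix $E$ and an event $X$ representing $H(E)$. By the theorems of Lévy and Egorov, applied to $\mu$, there are an event $Y_0\subseteq X$ and numbers $r_t\to0$ such that $\mu(X\setminus Y_0)<\varepsilon/2$ and $\mu(X|\omega^t)\ge1-r_t$ on $Y_0$. Define

$$Y_{k+1}=Y_k\cup\{a(h):h\text{ is a sharp turn from a path in }Y_k\text{ and }a(h)\in X\},$$

and let $Y=\bigcup_kY_k$. Only countably many paths have been added, so $Y$ is an event, and $Y\subseteq X$.

Let $s_t$ be the largest value of $1-\mu(\{a(h)\}|a(h)^t)$ over sharp histories $h$ with $|h|\le t$, or 0 if there are none. For each $h$, this quantity is at most $\delta_{|h|}$ and tends to 0 as $t\to\infty$. There are finitely many histories of each length, so $\limsup_ts_t\le\limsup_t\delta_t$. We claim that

$$\mu(X|\omega^t)\ge1-\max(r_t,s_t)\quad\text{for all }\omega\in Y\text{ and all }t.\tag{A4}$$

This holds on $Y_0$. Suppose it holds on $Y_k$, and let $a=a(h)\in X$, where $h$ is a sharp turn from $\omega\in Y_k$. If $t<|h|$, then $a^t=\omega^t$. If $t\ge|h|$, then $\mu(X|a^t)\ge\mu(\{a\}|a^t)\ge1-s_t$. So (A4) follows by induction.

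Next, $Y$ is stable. Let $S$ be the set of all laws $a(h)$ with $h$ a sharp turn from a path in $Y$. By (A3), $Y\cap B\le\chi(S)$. Since $\Phi(X)=X$, we also have $Y\cap B\le X\cap B=\chi(X\cap A)$. By construction $S\cap X\subseteq Y$. Hence

$$Y\cap B\le\chi(S\cap X)\le\chi(Y\cap A),$$

as required.

By (A2), $H(E\cap Y)=X\cap H(Y)\ge Y$. Thus $P(E\cap Y)\ge P(E)-\varepsilon/2$. On $E\cap Y$, the error $|P(E|\omega^t)-1_E(\omega)|$ is at most $\max(r_t,s_t)$ by (A4). Repeat the argument for $E^c$, and let $Z$ be the union of the two events obtained. QED

*Proof of part (ii). Step 1: the assignment.* Since $B\subseteq G$, we can choose dates $0=T_0<T_1<\cdots$ such that, outside a set of $\mu$-measure at most $2^{-k}$, every path in $B$ has a turn $h$ with $T_{k-1}<|h|\le T_k$ and $\eta(h)\le1/(k+2)$. Put $\delta_t=1/(k+2)$ for $T_{k-1}<t\le T_k$. Then $\delta_t\to0$, and $B\le G_\delta(A)$ by the Borel–Cantelli lemma.

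The map $G_\delta$ preserves finite unions. So $S\mapsto B\setminus G_\delta(A\setminus S)$ satisfies the hypotheses of lemma 3, as a map into the elements below $B$. Let $\chi$ be a homomorphism above it. Taking complements gives $\chi(S)\le G_\delta(S)$ for all $S$.

*Step 2: the homomorphism $H$.* The fixed points of $\Phi$ form a Boolean subalgebra $\mathbb M_\Phi$ of $\mathbb M$. The fixed points of a monotone map on a complete lattice form a complete lattice (Tarski 1955). So $\mathbb M_\Phi$ is a complete Boolean algebra, although its infinite joins may differ from those of $\mathbb M$.

Finite meets and arbitrary joins in $\mathbb M$ of stable elements are stable. Hence each $X$ has a largest stable element $X^\circ$ below it, and $X\mapsto X^\circ$ preserves finite meets.

Starting from a stable $Y$, iterate $\Phi$ transfinitely, taking joins in $\mathbb M$ at limit stages. The sequence is increasing, consists of stable elements, and eventually reaches a fixed point $Y^+\ge Y$. Both $\Phi$ and the passage to the join of an increasing sequence preserve finite meets. Hence so does $Y\mapsto Y^+$.

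Apply lemma 3 to the map $X\mapsto(X^\circ)^+$ from $\mathbb M$ to $\mathbb M_\Phi$. The resulting homomorphism $H$ satisfies (A2). By lemma 4, $P=\mu\circ H$ is a uniformly orgulous view with forecast $\mu$.

*Step 3: the gap.* Every event disjoint from $B$ is stable, so $P(E)\ge\mu(E\setminus B)$ and $\kappa(P)\le\mu(B)$.

Since $\Phi(A)=A\cup B$, the set $A$ is stable, and $H(A)=\Phi(H(A))\ge\Phi(A)\ge B$. Also $H(B^c)\ge B^c$. Thus $H(A\cup B^c)=\Omega$, that is, $P(B\setminus A)=0$.

Now let $a\in A\cap B$. We have $H(\{a\})\le a^t$ for all $t$, so $H(\{a\})\le\{a\}$. The turns from any one path are disjoint, so $G_\delta(\{a\})$ is empty. Therefore

$$H(\{a\})=\Phi(H(\{a\}))\le\Phi(\{a\})=\chi(\{a\})=\varnothing.$$

So $B$ is a countable union of $P$-null events. Finite unions of these events are $P$-null and have $\mu$-measure approaching $\mu(B)$. Hence $\kappa(P)\ge\mu(B)$. QED

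### Proof of the Representation Theorem

*Sufficiency.* Let $B$ and $\chi$ be as in the statement. Since $B$ is disjoint from $A$, the elements $\Phi(X)$ and $X$ agree outside $B$ and contain the same laws. So $\Phi\circ\Phi=\Phi$, and $H=\Phi$ satisfies (A2). Formula (1) says that $P=\mu\circ\Phi$.

We have $G(S)\subseteq G_\delta(S)$ for every constant sequence $\delta$. Lemma 4, applied with arbitrarily small constants, shows that $P$ is a view with forecast $\mu$ that is orgulous in the sense of Lévy. Under the additional condition, the same lemma shows that $P$ is uniformly orgulous. Finally, $G(\{a\})$ is empty, so $P(\{a\})=\mu(\{a\})$ for every law $a$.

*Necessity.* Let $P$ be inductive and orgulous in the sense of Lévy.

*Step 1: a homomorphism.* For an event $E$, the sets $F_t=\{\omega:P(E|\omega^t)>1/2\}$ belong to $\mathcal F$, and $P(E\triangle F_t)\to0$. This is the approximation property used by Pomatto et al. (2014) and Nielsen (2021). Since $P$ and $\mu$ agree on $\mathcal F$, every sequence in $\mathcal F$ that approximates $E$ in this sense is Cauchy for the metric $\mu(X\triangle X')$. All such sequences have the same limit $H(E)\in\mathbb M$.

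The Boolean operations are continuous in this metric. So $H$ is a homomorphism from the events to $\mathbb M$ that fixes $\mathcal F$ and satisfies $P=\mu\circ H$. For a law $a$ we have $H(\{a\})\le\{a\}$, and equality holds because $P$ is inductive.

*Step 2: where the missing weight goes.* For a nonempty closed set $K$ and $\gamma\in(0,1/2)$, let

$$R=R(K,\gamma)=\{a(C):C\in\mathcal C(K),\ \eta(C)\le\gamma\}.$$

We claim that

$$K\le H(K)\cup H(R).\tag{A5}$$

By lemma 2, the part of $V_T$ made up of histories with $\eta(C)>\gamma$ has probability tending to 0. If instead $\eta(C)\le\gamma$, then $P(R|C)>1/2$ because $P$ is inductive. So on $C\setminus R$, the credence in $R$ errs by more than $1/2$ at date $|C|$. By definition 2, the rest of $V_T\setminus R$ also has probability tending to 0. Thus $P(V_T\setminus R)\to0$. Since $K\cup V_T\in\mathcal F$,

$$H(V_T\setminus R)=(K\cup V_T)\setminus H(K\cup R)\ge K\setminus H(K\cup R).$$

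The last element therefore has measure zero, which proves (A5).

*Step 3: formula (1).* Let $B$ be an event, disjoint from $A$, that represents $H(A)\setminus A$. Then $\chi(S)=H(S)\cap B$ is an assignment on $B$, and it vanishes on finite sets of laws.

For closed $K$, (A5) gives $K\le H(K)\cup A\cup B$. Each law $a\in K$ satisfies $\{a\}=H(\{a\})\le H(K)$. Hence $K\setminus B\le H(K)$. Approximation from inside gives $E\setminus B\le H(E)$ for every event $E$. Applying this to $E^c$ as well yields $H(E)\setminus B=E\setminus B$. Since $B\le H(A)$, we also have $H(E)\cap B=\chi(E\cap A)$. This proves (1).

In particular, $H(K)=\varnothing$ when $K\subseteq B$. So (A5) gives

$$K\le\chi(R(K,\gamma))\quad\text{for every nonempty closed }K\subseteq B.\tag{A6}$$

*Step 4: the constraint on $\chi$.* Suppose that $\chi(S)\setminus G(S)$ has positive measure. Then there are $\gamma\in(0,1/2)$, a date $T$, and a closed set $K\subseteq B$ of positive measure such that $K\le\chi(S)$ and $c_t(\omega,S)<1-\gamma$ for all $\omega\in K$ and $t>T$.

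Every member of $\mathcal C(K)$ is a turn from a path in $K$, so $R(K,\gamma)\cap S$ is finite. By (A6), $K\le\chi(R(K,\gamma)\cap S)=\varnothing$, a contradiction. Hence $\chi(S)\le G(S)$.

*Step 5: the uniform case.* Suppose that $P$ is uniformly orgulous and, to avoid a trivial case, that $\mu(B)>0$. Fix $n\ge1$. By the theorems of Lévy and Egorov, there is a nonempty closed set $K\subseteq B$ with $\mu(B\setminus K)<1/n$ on which $\mu(A|\omega^t)\to0$ uniformly. Let $O$ be given by lemma 2 for $\mathcal C(K)$. Choose an event $Z$ with $P(Z^c)<1/n$ on which $P(O|\omega^t)\to1_O(\omega)$ uniformly.

Let $\mathcal C'$ consist of the members $C$ of $\mathcal C(K)$ that meet $Z$ and satisfy $\eta(C)\le1/3$. On each of them, the credence in $O$ errs by at least $\eta(C)/3$ at date $|C|$. Therefore

$$\delta^{(n)}_t=\sup\{\eta(C):C\in\mathcal C',\ |C|=t\}\to0\quad\text{as }t\to\infty.$$

Let $R'=\{a(C):C\in\mathcal C'\}$ and $K_n=K\cap\chi(R')$. The set $R(K,1/3)\setminus R'$ is contained in $Z^c$, so its image under $\chi$ has measure less than $1/n$. By (A6), $\mu(B\setminus K_n)<2/n$.

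For any $S\subseteq A$, step 4 gives

$$\chi(S)\cap K_n\le K\cap G(S\cap R').$$

A path $\omega$ in the set on the right has infinitely many turns $h$ with $\eta(h)<1/2$ and $a(h)\in S\cap R'$. Since $\mu(A|h)>1/2$, all sufficiently long such turns are disjoint from $K$. They therefore belong to $\mathcal C(K)$. Each contains a member of $R'$, and the members of $\mathcal C(K)$ are disjoint, so they belong to $\mathcal C'$. Thus $c_t(\omega,S)\ge1-\delta^{(n)}_t$ for infinitely many $t$.

By diagonalization, choose a sequence $\delta_t\to0$ in $(0,1/2)$ that eventually dominates each $\delta^{(n)}$. Then $\chi(S)\cap K_n\le G_\delta(S)$ for all $S$ and $n$. Letting $n\to\infty$ gives $\chi(S)\le G_\delta(S)$. QED

### Proof of Other Results in the Text

*Proof of Remark 1.* (a) Each law lies in at most one turn from a given path. So $G$ is empty when $A$ is finite.

(b) Let $\lambda$ be the fair coin and $\alpha>0$ its weight. The laws are the computable paths. Fix a law $\omega$, and let $b$ be a law in $\tau_t(\omega)$. The date $t$ can be computed as the first place where $b$ differs from $\omega$. So the path $b'$ obtained by flipping outcome $t+1$ of $b$ satisfies $L(b')\le L(b)+k$, where $k$ depends only on $\omega$. Since $b'\in\tau_t(\omega)$,

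$$\mu(\{b\}|\tau_t(\omega))\le1/(1+2^{-k}).$$

Hence no law is a grue limit.

For any path $\omega$, the turn $h=\tau_t(\omega)$ satisfies $\eta(h)\mu(h)\ge\alpha2^{-t}$. So $2^{t-1}\mu(\omega^{t-1})\ge\alpha/(2\eta(h))$. On $G$, the nonnegative $\lambda$-martingale $2^t\mu(\omega^t)$ is therefore unbounded. Thus $\lambda(G)=0$, and $\mu(G)=0$. QED

*Proof of Remark 2.* For an event $E$, let $\ell(E)$ be the union of the histories $h$ such that $h\setminus E$ is meager. The map $\ell$ preserves finite intersections and, by Baire's theorem, fixes every member of $\mathcal F$. Lemma 3 gives a homomorphism $H\ge\ell$ from the events to $\mathbb M$. It fixes $\mathcal F$, so $P=\mu\circ H$ is a view with forecast $\mu$. Every comeager event $E$ has $\ell(E)=\Omega$ and hence $P(E)=1$.

Borel sets have the property of Baire, so $(E\cap\ell(E))\cup(E^c\cap\ell(E^c))$ is comeager for every event $E$. On this set, $P(E|\omega^t)=1_E(\omega)$ for all large $t$.

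Finally, $A$ is meager, and the nonatomic part of $\mu$ gives arbitrarily small weight to suitable dense open sets. So some meager event has $\mu$-measure 1, and $\kappa(P)=1$. QED
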